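\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\ul{\underline{\lambda}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Simple Bilevel and Simple MPEC Problems:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dempe, Dinh, Dutta and Pandit proved that the iterates of an inexact proximal penalization method approach the solution set of a simple bilevel problem, and likewise of a simple MPEC problem. We derive both theorems from one short, elementary argument, which needs no case distinction and no preliminary bound on the iterates. The argument also uses fewer hypotheses. The upper level objective need not be coercive or bounded below, and the lower level map need only be monotone rather than monotone plus. The last point answers a question of those authors.
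\end{abstract}

\section{Introduction}

This article is about the convergence theorems of Dempe, Dinh, Dutta and Pandit \cite{DDDP} for the simple bilevel programming problem (SBP) and the simple MPEC problem (SMPEC). Our aim is to prove them more simply. Throughout, $f:\R^n\to\R$ is convex, hence continuous, and $C\subset\R^n$ is nonempty, closed and convex. Both problems have the form
\[
\min f(x)\quad\mbox{subject to}\quad x\in S_0 .
\]
In (SBP) one has $S_0=\argmin_C g$ for a convex function $g:\R^n\to\R$. In (SMPEC) the feasible set is the solution set of the variational inequality VI$(F,C)$,
\[
S_0=\{x\in C:\ \langle F(x),y-x\rangle\ge 0\ \ \forall y\in C\},
\]
where $F:\R^n\to\R^n$ is continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The map is called monotone plus if equality here forces $F(x)=F(y)$. In both problems we write $S_1=\argmin_{S_0}f$.

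Let us fix the remaining notation. For $\eta\ge0$, the $\eta$-subdifferential of a convex function $\psi$ and the $\eta$-normal set to $C$ at $x\in C$ are
\begin{align*}
\partial_\eta\psi(x)&=\{u:\ \psi(y)\ge\psi(x)+\langle u,y-x\rangle-\eta\ \ \forall y\in\R^n\},\\
N_C^\eta(x)&=\{\nu:\ \langle\nu,y-x\rangle\le\eta\ \ \forall y\in C\}.
\end{align*}
We denote by $d(x,S)$ the distance from $x$ to a nonempty closed convex set $S$, and by $P_S(x)$ the nearest point of $S$.

The algorithms of \cite{DDDP} take one inexact proximal step, with step size $\lambda_k$ and error $\eta_k$, for each value $\ve_k$ of a penalty parameter. Theorems 2.1 and 4.1 of that paper state that $d(x_k,S_1)\to0$ when
\begin{equation}\label{old}
\ve_k\downarrow0,\qquad \sum_k\ve_k=\infty,\qquad 0<\ul\le\lambda_k\le\overline{\lambda},\qquad \sum_k\eta_k<\infty .
\end{equation}
The first theorem concerns (SBP), and assumes that $f$ and $g$ are bounded below and that $S_1$ is nonempty and bounded. The second concerns (SMPEC), and assumes that $f$ is coercive and bounded below, that $F$ is monotone plus and that $S_0\ne\emptyset$.

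The proofs in \cite{DDDP} follow Cabot \cite{Cabot} in asking whether $f(x_k)$ falls below its optimal value infinitely often. If it does, a second case distinction follows. The three resulting branches each need their own boundedness and limit arguments, supported by two lemmas on sequences and one on recession cones. The analysis is then repeated for (SMPEC).

Our proof is as follows. If convergence fails, there are iterations which end far from $S_1$ and make almost no progress towards it. We move these iterates along segments towards a solution until their distance from $S_1$ equals a fixed $r>0$. The new points lie in a compact set. One inequality, used twice, shows that their cluster points solve the problem, which is absurd.

Several ingredients come from earlier work. The estimate for the squared distance to $S_1$ is the one used in \cite{Cabot,DDDP}. Selecting indices at which a sequence nearly fails to decrease is an idea of Maing\'e \cite{Mainge} and of Saejung and Yotkaew \cite{SY}, and our Lemma \ref{select} is a variant of their lemmas. Deducing lower level feasibility from a short proximal step is familiar from Facchinei et al.\ \cite{FPSL}, who work on a compact set with Lipschitz data. Shortening a segment is a standard device of convexity; it underlies, for example, Nesterov's restricted merit function \cite{Nesterov}. What we add is the combination of these ingredients, in particular the application of the last device to the whole iteration inequality.

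The article is arranged as follows. Section 2 contains the convergence argument and its application to (SBP). Section 3 shows that the affine functions defining the dual gap function put (SMPEC) in the same framework. Section 4 deduces the theorem for (SMPEC) and a set-valued extension. Our Theorems \ref{thmSBP} and \ref{thmSMPEC} contain the theorems with the same numbers in \cite{DDDP}, and their proofs rely on no result from the papers we cite.

\section{Convergence for the non-smooth simple bilevel problem}

The scheme considered here is due to Cabot \cite{Cabot} when $C=\R^n$. Solodov \cite{Solodov} gave a projected gradient counterpart, which Latafat et al.\ \cite{LTVP} extended to composite objectives, still with $f$ bounded below. For explicit methods, Helou and Sim\~oes \cite[Propositions 2 and 3]{HS} use a trapping argument that is related to our Lemma \ref{select}. They carry it out twice, first for $S_0$ and then for $S_1$, and they assume bounded subgradients and vanishing steps. Bo\c{t} et al.\ \cite{BCCH} obtain rates and weak convergence under additional geometric conditions on the lower level. We shall work with $S_1$ directly and need none of these assumptions.

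\begin{tcolorbox}
\noindent{\bf The algorithm of \cite{DDDP} for (SBP)}

Start from $x_0\in C$. For $k=0,1,\dots$ take $x_{k+1}\in C$ with
\[
-\frac{x_{k+1}-x_k}{\lambda_k}\in\partial_{\eta_k^1}(g+\ve_kf)(x_{k+1})+N_C^{\eta_k^2}(x_{k+1})
\]
for some $\eta_k^1,\eta_k^2\ge0$ satisfying $\eta_k^1+\eta_k^2\le\eta_k$.
\end{tcolorbox}

\noindent Our hypotheses on the parameters are the following.
\begin{itemize}
\item[$(H_\ve)$] $\ve_k>0$, $\ve_k\to0$ and $\sum_k\lambda_k\ve_k=\infty$.
\item[$(H_\lambda)$] $\lambda_k\ge\ul>0$ for all $k$.
\item[$(H_\eta)$] $\eta_k\ge0$ and $\sum_k\lambda_k\eta_k<\infty$.
\end{itemize}
They follow from \eqref{old}, and they imply that $\eta_k\to0$.

The lower level will enter only through a function $G:C\times C\to\R$ with three properties.
\begin{itemize}
\item[(G1)] $G(\cdot,y)$ is convex and lower semicontinuous for each $y\in C$.
\item[(G2)] $S_0=\{x\in C:\ G(x,y)\le0\ \ \forall y\in C\}$.
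\item[(G3)] $G(x,z)\ge0$ whenever $x\in C$ and $z\in S_0$.
\end{itemize}
For (SBP) these are evident with $G(x,y)=g(x)-g(y)$. Note that (G1) and (G2) make $S_0$, and hence $S_1$, closed and convex.

We need one fact about real sequences.

\begin{Lemma}\label{select}
Let $h_k\ge0$ and $a_k>0$ with $\sum_ka_k=\infty$, and let $\rho\in\R$. If the set $K=\{k:\ h_{k+1}>\rho\}$ is infinite, then
\[
\liminf_{k\to\infty,\ k\in K}\frac{h_k-h_{k+1}}{a_k}\le0 .
\]
\end{Lemma}

\begin{proof}
Otherwise there are $c>0$ and $k_0\ge1$ such that $h_k\ge h_{k+1}+ca_k$ for all $k\in K$ with $k\ge k_0$. For such $k$ we get $h_k>\rho$, that is, $k-1\in K$. Being infinite, $K$ therefore contains every $k\ge k_0$. Summing gives $c\sum_{k\ge k_0}a_k\le h_{k_0}$, a contradiction.
\end{proof}

The next proposition is the convergence analysis for both problems.

\begin{Proposition}\label{core}
Assume {\rm(G1)--(G3)}, $(H_\ve)$, $(H_\lambda)$ and $(H_\eta)$, and let $S_1$ be nonempty and bounded. Let $\{x_k\}\subset C$, put $v_k=(x_{k+1}-x_k)/\lambda_k$, and suppose that for all $k$ and all $y\in C$,
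\begin{equation}\label{step}
G(x_{k+1},y)+\ve_k\big[f(x_{k+1})-f(y)\big]\le\langle v_k,y-x_{k+1}\rangle+\eta_k .
\end{equation}
Then $d(x_k,S_1)\to0$.
\end{Proposition}

\begin{proof}
Adding a constant to $f$, we may assume that $f=0$ on $S_1$. Put
\[
p_k=P_{S_1}(x_k),\qquad
h_k=\tfrac12d(x_k,S_1)^2+\sum_{j\ge k}\lambda_j\eta_j,\qquad
\delta_k=\frac{\max\{0,\,h_k-h_{k+1}\}}{\lambda_k\ve_k}.
\]
Since $d(x_{k+1},S_1)\le\|x_{k+1}-p_k\|$ and $x_k=x_{k+1}-\lambda_kv_k$,
\begin{align*}
\ve_k\delta_k&\ge\frac{\|x_k-p_k\|^2-\|x_{k+1}-p_k\|^2}{2\lambda_k}+\eta_k\\
&=\langle v_k,p_k-x_{k+1}\rangle+\frac{\lambda_k}{2}\|v_k\|^2+\eta_k .
\end{align*}
Together with \eqref{step}, this gives for all $y\in C$
\begin{equation}\label{master}
G(x_{k+1},y)+\ve_kf(x_{k+1})+\frac{\ul}{2}\|v_k\|^2
\le\ve_k\big(\delta_k+|f(y)|\big)+\langle v_k,y-p_k\rangle .
\end{equation}

It suffices to show that $h_k\to0$. Suppose instead that $\limsup_kh_k>r^2$ for some $r>0$. Lemma \ref{select}, with $a_k=\lambda_k\ve_k$, yields a subsequence of indices along which $h_{k+1}>r^2$ and $\delta_k\to0$. From now on $k$ runs through this subsequence. The sum in the definition of $h_{k+1}$ tends to zero, so we may assume that $d(x_{k+1},S_1)>r$.

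Fix $z\in S_1$. By continuity of the distance there is $t_k\in(0,1)$ such that
\[
w_k=(1-t_k)z+t_kx_{k+1}\in C\quad\mbox{satisfies}\quad d(w_k,S_1)=r .
\]
As $S_1$ is bounded, a further subsequence has $w_k\to w\in C$, and $d(w,S_1)=r$. Since $f(z)=0$ and $G(z,y)\le0$, convexity gives $f(w_k)\le t_kf(x_{k+1})$ and $G(w_k,y)\le t_kG(x_{k+1},y)$. Multiplying \eqref{master} by $t_k$ and using $t_k^2\le t_k\le1$, we obtain for all $y\in C$
\begin{equation}\label{scaled}
G(w_k,y)+\ve_kf(w_k)+\frac{\ul}{2}\|t_kv_k\|^2
\le\ve_k\big(\delta_k+|f(y)|\big)+\langle t_kv_k,y-p_k\rangle .
\end{equation}

First take $y=p_k$ in \eqref{scaled}. By (G3),
\[
0\le\frac{\ul}{2}\|t_kv_k\|^2\le\ve_k\big(\delta_k-f(w_k)\big).
\]
Here $\delta_k-f(w_k)\to-f(w)$ and $0<\ve_k\to0$. Hence $f(w)\le0$ and $t_kv_k\to0$.

Now fix any $y\in C$ and let $k\to\infty$ in \eqref{scaled}. Since $\{p_k\}$ is bounded, we get $G(w,y)\le0$. Thus $w\in S_0$ by (G2), and $f(w)\le0$ gives $w\in S_1$. This contradicts $d(w,S_1)=r$.
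\end{proof}

\begin{Theorem}\label{thmSBP}
Let $f,g:\R^n\to\R$ be convex, let $S_0=\argmin_Cg$, and let $S_1=\argmin_{S_0}f$ be nonempty and bounded. Under $(H_\ve)$, $(H_\lambda)$ and $(H_\eta)$, every sequence produced by the algorithm for {\rm(SBP)} satisfies
\[
\lim_{k\to\infty}d(x_k,S_1)=0 .
\]
\end{Theorem}

\begin{proof}
Write $-v_k=u+\nu$ with $u\in\partial_{\eta_k^1}(g+\ve_kf)(x_{k+1})$ and $\nu\in N_C^{\eta_k^2}(x_{k+1})$. For $y\in C$ the definitions give
\begin{align*}
(g+\ve_kf)(x_{k+1})-(g+\ve_kf)(y)&\le\langle u,x_{k+1}-y\rangle+\eta_k^1,\\
0&\le\langle\nu,x_{k+1}-y\rangle+\eta_k^2 .
\end{align*}
Adding them yields \eqref{step} with $G(x,y)=g(x)-g(y)$, so Proposition \ref{core} applies.
\end{proof}

\section{SMPEC and the Dual Gap Function}

In \cite{DDDP} the link between the two problems is the dual gap function $g_D(x)=\sup_{y\in C}\langle F(y),x-y\rangle$. We use the affine functions under this supremum one at a time. That they describe $S_0$ is the classical lemma of Minty \cite{Minty}, whose proof we include.

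\begin{Proposition}\label{minty}
Let $F$ be continuous and monotone, and let $S_0$ be the solution set of {\rm VI}$(F,C)$. Then $G(x,y)=\langle F(y),x-y\rangle$ satisfies {\rm(G1)--(G3)}.
\end{Proposition}

\begin{proof}
The function $G(\cdot,y)$ is affine, and (G3) is the definition of $S_0$. It remains to check (G2). If $x\in S_0$ and $y\in C$, monotonicity gives $G(x,y)\le\langle F(x),x-y\rangle\le0$. Conversely, let $x\in C$ satisfy $G(x,\cdot)\le0$ on $C$. For $y\in C$ and $t\in(0,1]$, the inequality $G(x,x+t(y-x))\le0$ says that
\[
\langle F(x+t(y-x)),y-x\rangle\ge0 .
\]
Letting $t\downarrow0$ shows that $x\in S_0$.
\end{proof}

\section{Convergence for the simple MPEC problem}

We turn to the second algorithm. All that remains is to check that it also satisfies \eqref{step}.

\begin{tcolorbox}
\noindent{\bf The algorithm of \cite{DDDP} for (SMPEC)}

Start from $x_0\in C$. For $k=0,1,\dots$ take $x_{k+1}\in C$ with
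\[
-\frac{x_{k+1}-x_k}{\lambda_k}\in F(x_{k+1})+\ve_k\partial_{\eta_k^1}f(x_{k+1})+N_C^{\eta_k^2}(x_{k+1})
\]
for some $\eta_k^1,\eta_k^2\ge0$ satisfying $\eta_k^1+\eta_k^2\le\eta_k$.
\end{tcolorbox}

\begin{Theorem}\label{thmSMPEC}
Let $F:\R^n\to\R^n$ be continuous and monotone, let $S_0$ be the solution set of {\rm VI}$(F,C)$, and let $f:\R^n\to\R$ be convex. Suppose that $S_1=\argmin_{S_0}f$ is nonempty and bounded; this holds whenever $S_0\ne\emptyset$ and $f$ is coercive. Under $(H_\ve)$, $(H_\lambda)$ and $(H_\eta)$, every sequence produced by the algorithm for {\rm(SMPEC)} satisfies
\[
\lim_{k\to\infty}d(x_k,S_1)=0 .
\]
\end{Theorem}

\begin{proof}
A continuous coercive function has compact sublevel sets, so its minimizers over a nonempty closed set form a nonempty bounded set. This proves the assertion about $S_1$.

After discarding finitely many iterations we have $\ve_k\le1$. Write $-v_k=F(x_{k+1})+\ve_ku+\nu$ with $u\in\partial_{\eta_k^1}f(x_{k+1})$ and $\nu\in N_C^{\eta_k^2}(x_{k+1})$. For $y\in C$, monotonicity and the definitions give
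\begin{align*}
\langle F(y),x_{k+1}-y\rangle&\le\langle F(x_{k+1}),x_{k+1}-y\rangle,\\
\ve_k\big[f(x_{k+1})-f(y)\big]&\le\langle\ve_ku,x_{k+1}-y\rangle+\eta_k^1,\\
0&\le\langle\nu,x_{k+1}-y\rangle+\eta_k^2 .
\end{align*}
Adding them yields \eqref{step} for the function $G$ of Proposition \ref{minty}, so Proposition \ref{core} applies.
\end{proof}

The theorem covers $F(x)=Mx+q$ with $M$ skew-symmetric, a case left open in \cite[Section 5]{DDDP}. The monotone plus property is needed in that paper because the iteration inequality is tested only at points of $S_1$. In \eqref{scaled} every test point $y\in C$ remains available.

The same section of \cite{DDDP} asks about a set-valued lower level map, preferably without paramonotonicity. The argument covers this as well. Write $N_C(x)=N_C^0(x)$ for $x\in C$ and $N_C(x)=\emptyset$ otherwise.

\begin{Proposition}\label{setvalued}
Let $T:\R^n\rightrightarrows\R^n$ be monotone, with $T+N_C$ maximal monotone. Then Theorem \ref{thmSMPEC} remains true with $T$ in place of $F$ in the algorithm and $S_0=\{x:\ 0\in T(x)+N_C(x)\}$.
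\end{Proposition}

\begin{proof}
The proof of Proposition \ref{core} is unchanged if $G$ may take the value $+\infty$. It is also unchanged if $y$ is confined in (G1), (G2) and \eqref{step} to a set $Y$ with $S_0\subset Y\subset C$, because $p_k\in S_0$. Take
\[
Y=C\cap\dom T,\qquad G(x,y)=\sup_{\xi\in T(y)}\langle\xi,x-y\rangle ,
\]
so that (G1) holds. If $z\in S_0$, some $\zeta\in T(z)$ satisfies $\langle\zeta,x-z\rangle\ge0$ for all $x\in C$. This gives (G3) and, by monotonicity, $G(z,y)\le\langle\zeta,z-y\rangle\le0$ for $y\in Y$. Conversely, let $x\in C$ satisfy $G(x,\cdot)\le0$ on $Y$. Then $\langle\xi+\nu,y-x\rangle\ge0$ for all $y\in Y$, $\xi\in T(y)$ and $\nu\in N_C(y)$, so $x\in S_0$ by maximality. This proves (G2).

Finally, $G(x_{k+1},y)\le\langle\xi,x_{k+1}-y\rangle$ for all $\xi\in T(x_{k+1})$ and $y\in Y$. This replaces the first of the three inequalities in the proof of Theorem \ref{thmSMPEC}, and \eqref{step} follows as before.
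\end{proof}

\section{Conclusion}

Both convergence theorems of \cite{DDDP} follow from inequality \eqref{scaled}, applied along a single subsequence. We close with three comments on the scope of the argument.
\begin{enumerate}
\item The sequence $\{\ve_k\}$ need not be monotone and $\{\lambda_k\}$ need not be bounded above, but $(H_\lambda)$ cannot be omitted from Theorem \ref{thmSMPEC}. Let $C=\R^2$, $f=0$, $\eta_k=0$, and let $F$ be the rotation by a right angle. Then $S_1=\{0\}$ and $\|x_{k+1}\|^2=\|x_k\|^2/(1+\lambda_k^2)$. The choice $\lambda_k=(k+1)^{-3/4}$, $\ve_k=(k+1)^{-1/4}$ satisfies $(H_\ve)$ and $(H_\eta)$. Since $\sum_k\lambda_k^2<\infty$, the iterates stay away from $0$ whenever $x_0\ne0$.
\item The algorithms enter only through \eqref{step}. Proposition \ref{core} therefore applies to any other rule of inexact computation that guarantees this inequality.
\item The proof rests on the compactness of $\{x:\ d(x,S_1)=r\}$. It gives no rate of convergence, and it does not address unbounded solution sets or infinite dimensional spaces.
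\end{enumerate}

\end{document}
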